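# GLOBAL APPROXIMATION SCHEMES FOR RANK-ONE TENSOR FACTORIZATION WITH UNIMODAL SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank-one tensor factorization with unimodal factors is used to locate a source whose propagation law is unknown. The problem is non-convex, and existing algorithms guarantee only stationarity. This paper shows that the problem is NP-hard, but that unimodality makes its global optimum approximable to any fixed accuracy. For a fixed number of unimodal modes and one unconstrained mode, we give a polynomial-time approximation scheme for arbitrary real data. For nonnegative data with $N$ entries, a Frank-Wolfe algorithm in a lifted space reduces the cost to $N^{1+o(1)}$. Both algorithms are deterministic, and both approximate the residual and the captured energy in relative error. Under standard complexity assumptions, neither guarantee is possible without unimodality.

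***Index Terms*—** Unimodal, tensor decomposition, global optimization, approximation scheme, Frank-Wolfe algorithm

## 1. INTRODUCTION

The energy received from a source decays with distance, so its profile along each spatial axis has a single peak. A vector $x\in\mathbb R^n$ is unimodal with peak $s$, written $x\in\mathcal U_s$, if
$$0\le x_1\le\dots\le x_s\ge x_{s+1}\ge\dots\ge x_n\ge0 .$$
Let $\mathscr U=\bigcup_s\mathcal U_s$. Measurements of $K$ types on a $q$-dimensional grid form a tensor $\mathcal X\in\mathbb R^{n_1\times\dots\times n_q\times K}$ with $N$ entries. Chen and Mitra [1] locate the source from the peaks of the solution to
$$\begin{aligned}\mathscr P_{\rm UTF}:\quad\text{minimize}\quad&F=\|\mathcal X-\alpha\,w_1\otimes\dots\otimes w_{q+1}\|_{\rm F}^2\\ \text{subject to}\quad&\alpha\ge0,\quad\|w_k\|=1,\quad w_1,\dots,w_q\in\mathscr U .\end{aligned}$$
They take $q=2$ and normalize in $\ell_1$. Our Euclidean normalization only rescales $\alpha$.

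Their algorithm seeks a stationary point, which can be arbitrarily poor. For $\mathcal X=\mathrm{diag}(1,0,c)$, fitting the first entry gives zero gradient however large $c$ is. We therefore compare with the global minimum $F^*$, and call a feasible point **$\epsilon$-optimal** if
$$F-F^*\le\epsilon\,\min\{F^*,\ \|\mathcal X\|_{\rm F}^2-F^*\}.\tag{1}$$
The first term is the stricter one for clean data. The second is the energy captured by the optimum. It is the stricter one in heavy noise, where even the zero tensor has a nearly optimal residual.

**Relation to Prior Work:** Algorithms for unimodal and monotone factorization are local [1–5]. For cone-constrained eigenvectors, recovery guarantees are known when a planted signal dominates the noise [6, 7], while the singular value problem over general cones is NP-hard [8]. Yi and Neykov [7] observed that monotone unit vectors have Euclidean nets of polynomial size. A net argument does not give (1), because its error scales with the unconstrained norm of $\mathcal X$. For the $n\times n$ matrix $((-1)^{i+j})$, that norm is $n$, whereas the optimal captured energy is $1$.

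Without constraints, the residual alone can be approximated in relative error [9], but the captured energy is much harder. A polynomial-time scheme for third-order tensors would decide 3-SAT formulas of size $n$ in time $\exp(\tilde{\mathcal O}(\sqrt n))$ [10, 11]. For nonnegative forms, [12] gives an error proportional to the norm of a matrix flattening, and the constant-factor bound in [13] takes exponential time.

We borrow several ideas. Geometric partitions of monotone vectors are due to Birgé [14]. Enumerating random sparsifications follows Maurey's empirical method and [15, 16]. Conditioning on moments and rounding by square roots come from Barak, Kelner and Steurer [12]. Our outer iteration is online gradient ascent [17], with projections computed by Frank-Wolfe steps as in [18].

**Our Contributions:** Fix $q\ge2$. First, for every real tensor, we find an $\epsilon$-optimal point in $N^{{\rm poly}(1/\epsilon)}$ operations (Theorem 1). The proof benefits from the non-convex union $\bigcup_s\mathcal U_s$, since vectors with other peaks control the fine structure of the data. Second, for nonnegative tensors, we reduce the cost to
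$$N\exp\!\big({\rm poly}(1/\epsilon)\,(\log N)^{1-1/q}(\log\log N)^2\big),\tag{2}$$
which is $N^{1+o(1)}$ for fixed $\epsilon$ (Theorem 4). Third, exact solution is NP-hard already for $q=2$ and binary data (Theorem 3).

Throughout, $\mathcal X\neq0$, $N\ge16$ and $0<\epsilon\le1$. Implied constants depend only on $q$. We count real arithmetic operations, comparisons and square roots.

## 2. ALGORITHM DESIGN

### 2.1. Review of Rank-One Approximation

Write $\mathcal X(w_1,\dots,w_{q+1})=\langle\mathcal X,w_1\otimes\dots\otimes w_{q+1}\rangle$. A dot in place of an argument leaves that mode uncontracted. Let $\lambda$ be the maximum of this *value* over feasible factors. Factors of value $\hat\lambda\ge0$, with $\alpha=\hat\lambda$, give $F=\|\mathcal X\|_{\rm F}^2-\hat\lambda^2$.

Define $\|w\|_{\mathscr U}=\inf\{\sum_i\|v_i\|:w=\sum_i\pm v_i,\ v_i\in\mathscr U\}$. Since the sign of $w_{q+1}$ is free, multilinearity gives
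$$\|\mathcal X(w_1,\dots,w_q,\cdot)\|\le\lambda\prod_{k\le q}\|w_k\|_{\mathscr U}\quad\text{for all real }w_k.\tag{3}$$

A *sweep* simultaneously replaces every factor by the feasible unit vector that maximizes the value against the other, old factors. It takes polynomial time. For nonnegative data and factors, it takes $\mathcal O(N)$ time by unimodal regression [19]. Two sweeps reduce (1) to approximating $\lambda$.

**Proposition 1.** *There is a constant $c>0$ with the following property. If feasible factors have value $\hat\lambda\ge(1-c\epsilon^3)\lambda$, then either they or the result of two sweeps are $\epsilon$-optimal.*

*Proof.* Scale to $\|\mathcal X\|_{\rm F}=1$. Let $w^*$ be optimal, and put $\mathcal E=\mathcal X-\lambda\bigotimes_kw_k^*$ and $\sigma^2=\|\mathcal E\|_{\rm F}^2=F^*$. Initially $F-F^*\le2c\epsilon^3\lambda^2$, which gives (1) if $\sigma^2\ge2c\epsilon^2$.

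Suppose that $\sigma^2<2c\epsilon^2$. We have $\lambda\prod_k\langle w_k,w_k^*\rangle\ge\hat\lambda-\sigma$, and the first $q$ inner products are nonnegative. Hence $\mu=\max_k\|w_k-w_k^*\|$ is small when $c$ is small.

Let a sweep produce $w_k^*+h_k$. Let $\mathcal E_k(w)$ be the contraction of $\mathcal E$ with all factors except $w_k$, and put $\pi_k=\prod_{l\ne k}\langle w_l,w_l^*\rangle=1-\mathcal O(\mu^2)$. The new factor does at least as well as $w_k^*$, and $\langle w_k^*,h_k\rangle=-\|h_k\|^2/2$. Therefore
$$\tfrac12\lambda\pi_k\|h_k\|^2\le\langle\mathcal E_k(w),h_k\rangle ,$$
so $\|h_k\|=\mathcal O(\sigma)$. Also $\mathcal E(w^*)=0$ and $\|\mathcal E_k(w)-\mathcal E_k(w^*)\|=\mathcal O(\sigma\mu)$. The new value is thus at least
$$\lambda+\sum_k\Big(\langle\mathcal E_k(w^*),h_k\rangle-\tfrac\lambda2\|h_k\|^2\Big)-\mathcal O(\sigma^3)\ \ge\ \lambda-\mathcal O(\sigma^2\mu+\sigma^3).$$
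The second sweep starts with $\mu=\mathcal O(\sigma)$. It ends with $F-F^*=\mathcal O(\sigma^3)\le\epsilon\sigma^2\le\epsilon\lambda^2$, provided $c$ is small. □

### 2.2. Properties of the Unimodal Set

Fix $\rho\in(0,1]$ and put $\ell_j=(1+\rho)^j$. Let $J=\mathcal O(\rho^{-1}\log N)$ be the least integer with $\ell_J>N$. For a given mode and peak $s$, define the windows $V_j=\{i:|i-s|<\ell_{j+1}\}$ for $0\le j<J$.

**Proposition 2.** *For any intervals $D_j\subseteq V_j$, possibly empty, and any $y\in\mathbb R^J$,*
$$\Big\|\sum_jy_j\mathbf 1_{D_j}/\sqrt{\ell_j}\Big\|_{\mathscr U}=\mathcal O(\rho^{-1/2})\|y\|.$$
*Consequently, every linear functional with $|\phi(w)|\le\|w\|_{\mathscr U}$ satisfies $\sum_j\phi(\mathbf 1_{D_j})^2/\ell_j=\mathcal O(1/\rho)$.*

*Proof.* Each $\mathbf 1_{D_j}$ is the difference of the indicators of two subintervals of $V_j$, each of which is empty or contains $s$. After splitting $y$ by sign, we may thus assume that $y\ge0$ and that every nonempty $D_j$ contains $s$. The sum then lies in $\mathcal U_s$. Since $|V_j|\le5\ell_j$, its squared Euclidean norm is at most
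$$5\sum_{j,j'}y_jy_{j'}(1+\rho)^{-|j-j'|/2}=\mathcal O(1/\rho)\|y\|^2 .$$
The second claim follows by duality. □

A dyadic interval has the form $\{i2^t+1,\dots,(i+1)2^t\}$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. For an integer *depth* $a\ge0$, let $\mathcal A_{j,a}$ consist of the *atoms* $\mathbf 1_D/\sqrt{\ell_j}$, where $D\subseteq V_j$ is dyadic of length $2^{\lceil\log_2\ell_{j+1}\rceil-a}$. Then
$$|\mathcal A_{j,a}|\le2^{a+1},\qquad\|\tau\|_{\mathscr U}^2\le\|\tau\|^2\le4\cdot2^{-a}\quad(\tau\in\mathcal A_{j,a}).\tag{4}$$
Here we used that every atom is unimodal, although its peak need not be $s$.

A *staircase* is a sum $\sum_jx_j\mathbf 1_{I_j}/\sqrt{\ell_j}$ over some of the indices $j$, where $x_j\ge0$ and $I_j\ni s$ is an interval with $\ell_j\le|I_j|<\ell_{j+1}$. It lies in $\mathcal U_s$, and its squared norm is at least $\sum_jx_j^2$. Finally, put
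$$\|g\|_{(s)}=\max\{|\langle g,v\rangle|:v\in\mathcal U_s,\ \|v\|\le1\}.$$

**Proposition 3.** *Every unit vector $v\in\mathcal U_s$ is the mean of a random staircase whose squared norm is always at most $1+\rho$. Moreover, with empty maxima read as zero,*
$$\|g\|_{(s)}\le2\sum_{b\ge0}\Big(\sum_j\max_{\tau\in\mathcal A_{j,b}}\langle g,\tau\rangle^2\Big)^{1/2}.\tag{5}$$

*Proof.* The level sets $I(h)=\{i:v_i>h\}$ are nested intervals, and
$$v=\int_0^\infty\mathbf 1_{I(h)}\,dh,\qquad\|v\|^2=\iint\min\{|I(h)|,|I(h')|\}\,dh\,dh' .$$
Let group $j$ consist of the levels with $\ell_j\le|I(h)|<\ell_{j+1}$, and let $c_j$ be its measure. Replace all level sets in each group by one drawn uniformly from that group. This preserves the mean and multiplies every length by at most $1+\rho$, which proves the first claim.

For (5), note that $\sum_jc_j^2\ell_j\le\|v\|^2$. Split each $I(h)$ into dyadic intervals, and apply the Cauchy-Schwarz inequality in $j$ at each depth $b$. □

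### 2.3. Algorithm for Arbitrary Data

Put $\gamma=c_0\rho^{3/2}$, $\Delta_a=\gamma2^{a/8}/\sqrt J$ and $W=C_0J/\gamma$, where the constant $c_0$ is small and $C_0$ is large. A *sketch* is a vector
$$\sum_{j,a}\ \sum_{\tau\in\mathcal A_{j,a}}\nu_{j,a,\tau}\,\Delta_a\tau ,$$
formed for some peak $s$ from nonnegative integers of total *weight* $\sum(a+1)\nu_{j,a,\tau}\le W$. Sketches need not be unimodal.

To count them, sum $4^{W-\text{weight}}$ over all nonnegative integer vectors $\nu$. By (4), each mode has at most
$$N4^W\prod_{a\ge0}(1-4^{-a-1})^{-2^{a+1}J}\le N4^We^{2J}=N^{\mathcal O(\rho^{-5/2})}\tag{6}$$
choices of $(s,\nu)$. They can be listed by backtracking.

---
**Algorithm 1** Mode elimination by sketches

1. Start with a list containing the empty tuple. Perform Steps 2–4 for $k=q+1,q,\dots,1$.
2. For every listed $(w_{k+1},\dots,w_{q+1})$ and all sketches $\tilde v_1,\dots,\tilde v_{k-1}$, compute $\tilde g=\mathcal X(\tilde v_1,\dots,\tilde v_{k-1},\cdot,w_{k+1},\dots,w_{q+1})$.
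3. If $k=q+1$, keep $\tilde g$. Otherwise, keep its projection onto each cone $\mathcal U_s$. Normalize every nonzero result to obtain a candidate $w_k$.
4. Replace the list by all the extended tuples $(w_k,\dots,w_{q+1})$.
5. Return the tuple of largest value.
---

### 2.4. Lifted Frank-Wolfe Algorithm for Nonnegative Data

Section 4 reduces nonnegative instances to problems of logarithmic dimension $m\ge2$ of the following form. Let $d=2q$ and $p_i=u_i^2$. For a word $z=(z_1,\dots,z_t)$ over $[m]=\{1,\dots,m\}$, write $u_z=\prod_iu_{z_i}$ and $p_z=u_z^2$. Consider
$$\mathscr P_+:\quad\text{maximize}\quad f(u)=\sum_{e\in[m]^d}T_eu_e\qquad\text{subject to}\quad u\ge0,\ \ p\in\mathcal P .$$
Here $T_e\ge0$, scaled so that $\max_eT_e=1$. The set $\mathcal P$ is a nonempty polytope in the probability simplex, given by rational inequalities of total bit length $\kappa$. Let $\|T\|\ge1$ be the maximum of the multilinear form of $T$ over Euclidean unit vectors.

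Choose $\delta$ with $1/\delta$ a positive integer, and set
$$\beta=\frac\delta m,\qquad\theta=\frac{\delta}{\lceil m^{1-1/q}\rceil},\qquad r=\Big\lceil\frac{192\,d\,2^d\log(1/\beta)}{\theta\delta^3}\Big\rceil .$$
We replace $\mathcal P$ by its image under $p\mapsto(1-m\beta^2)p+\beta^2\mathbf 1$, and map the answer back at the end. The map moves $p$ by at most $\delta^2$ in $\ell_1$. Hence it moves $u$ by at most $\delta$ and $f$ by at most $d\delta\|T\|$. Feasible points now satisfy $u_i\ge\beta$.

Let $\mathcal K$ be the polytope of linear functionals $L$ on polynomials in $u$ of degree at most $2r+d$ such that $L[1]=1$ and $L[u_zg]\ge0$ whenever the degree permits. Here $g$ ranges over $1$, $u_i-\beta$, $1-u_i$, $\pm(1-\sum_ip_i)$ and the affine inequalities of $\mathcal P$. Evaluation at any feasible point belongs to $\mathcal K$. Within the degree limit, the constraints imply
$$\beta^{|y|}L[u_z]\le L[u_zu_y]\le L[u_z].\tag{7}$$

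Given $L\in\mathcal K$, define
$$\hat p^z_i=\frac{L[p_zp_i]}{L[p_z]},\qquad\hat u^z=\sqrt{\hat p^z},\qquad\Gamma(z,y)=\{i:\hat p_i^{zy}>(1+\delta)\hat p_i^z\}.$$
Every $\hat u^z$ is feasible for $\mathscr P_+$.

Fix $z$ with $|z|<r$ and a word $e\in[m]^d$. For a set of positions $A\subseteq[d]$, let $e_A$ be the corresponding subword.

- A position $j\notin A$ is *tied* to $A$ if $e_j\in\Gamma(z,e_A)$. No position is tied to $\varnothing$.
- The word $e$ is *crowded* if some $A$ with $1\le|A|<q$ has at least $|A|+1$ positions tied to it.
- A set $B$ of $q$ positions is *free* if it can be ordered so that no element is tied to the set of its predecessors.

**Proposition 4.** *If $e$ is not crowded, there is a probability distribution $\omega^{z,e}$ on free sets under which each position is included with probability $1/2$.*

*Proof.* By separation, it suffices to find, for each $y\in\mathbb R^d$, a free set $B$ with $\sum_{j\in B}y_j\ge\frac12\sum_jy_j$. Relabel the positions so that $y_1\ge\dots\ge y_d$, and build $B$ greedily.

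Suppose that $t<q$ positions have been chosen among the first $2t+1$. At most $t$ of the other $t+1$ are tied to the chosen set, so we can add one that is not. The resulting set has weight at least $y_1+y_3+\dots+y_{d-1}\ge\frac12\sum_jy_j$. □

The distribution is found by a linear program of constant size. Writing $p(\Gamma)=\sum_{i\in\Gamma}p_i$, define the surrogate objective $G$ by
$$G_z(u)=\sum_{e\text{ not crowded}}T_e\hat u^z_e\sum_B\omega_B^{z,e}\frac{p_{e_B}}{\hat p^z_{e_B}}+\frac1\theta\sum_eT_eu_e\sum_{1\le|A|<q}p\big(\Gamma(z,e_A)\big),\tag{8}$$
$$G=\frac1r\sum_{|z|<r}p_zG_z-\delta f .\tag{9}$$
We identify $L$ with its values on the $M\le(m+1)^{2r+d}$ monomials, and $G$ with its coefficient vector. Then $\mathcal K\subseteq[0,1]^M$, and $\|G\|\le H:=m^{r+d}(\beta^{-d}+2^dm/\theta+1)$.

---
**Algorithm 2** Lifted Frank-Wolfe algorithm

1. Choose any $L\in\mathcal K$. Repeat Steps 2–4 for $\lceil2MH^2/\delta^2\rceil$ rounds.
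2. Record the points $\hat u^z$ for all $|z|<r$.
3. Form $G$ by (9), and put $Y=L+(\delta/H^2)G$.
4. Apply Frank-Wolfe steps to $\min_{L'\in\mathcal K}\frac12\|L'-Y\|^2$ until the gap $\max_{L''\in\mathcal K}\langle L'-Y,L'-L''\rangle$ is at most $\delta^2/(4H^2)$. Set $L=L'$.
5. Return the recorded point with the largest $f$.
---

## 3. CONVERGENCE ANALYSIS

### 3.1. Global Guarantee for Algorithm 1

The key fact is that polynomially many sketches reproduce the contractions of staircases with an error small compared with $\lambda$ itself.

**Proposition 5.** *Let $v_1,\dots,v_{k-1}$ be staircases of norm at most one, let $w_{k+1},\dots,w_{q+1}$ be feasible, and put $g=\mathcal X(v_1,\dots,v_{k-1},\cdot,w_{k+1},\dots,w_{q+1})$. If $k\le q$, then for each $s$ some sketches in Step 2 of Algorithm 1 give $\|\tilde g-g\|_{(s)}\le\rho\lambda$. If $k=q+1$, some sketches give $\|\tilde g-g\|\le\rho\lambda$.*

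*Proof.* Split the intervals of each $v_i$ into dyadic intervals. At each depth, this gives at most two atoms for each $j$, with coefficients summing to at most $2\sqrt J$.

Round every coefficient of depth $a$ to a neighboring multiple of $\Delta_a$, independently and without bias. The error $\eta_\tau$ at atom $\tau$ satisfies $|\eta_\tau|\le\Delta_a$. The expected total weight of the rounded vectors is at most $q\sum_a2(a+1)\sqrt J/\Delta_a$, which is at most $W/3$ for large $C_0$.

By multilinearity, $\tilde g-g=\sum_{S,\mathbf a}Z_{S,\mathbf a}$. Here $S$ ranges over the nonempty subsets of $[k-1]$, $\mathbf a=(a_i)_{i\in S}$ ranges over depths, and
$$Z_{S,\mathbf a}=\sum_{\boldsymbol\tau}\Big(\prod_{i\in S}\eta_{\tau_i}\Big)g_{\boldsymbol\tau}.$$
In this sum, $\tau_i$ ranges over the atoms of $v_i$ of depth $a_i$, and $g_{\boldsymbol\tau}$ is $g$ with $v_i$ replaced by $\tau_i$ for $i\in S$. Fix one term $Z$, and write $|\mathbf a|=\sum_ia_i$.

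Independent centered variables bounded by $\Delta$ satisfy $\mathbb E(\sum_i\eta_ix_i)^4\le3\Delta^4\|x\|^4$. Applying this one mode at a time, with Minkowski's inequality, gives for every fixed $h$
$$\big(\mathbb E\langle Z,h\rangle^4\big)^{1/2}\le\mathcal O\big(\gamma^2\,2^{|\mathbf a|/4}J^{-|S|}\big)\sum_{\boldsymbol\tau}\langle g_{\boldsymbol\tau},h\rangle^2 .\tag{10}$$

Let $k\le q$. Fix a depth $b$ and any atoms $h_j\in\mathcal A_{j,b}$ for the peak $s$, omitting empty classes. We claim that
$$\sum_j\sum_{\boldsymbol\tau}\langle g_{\boldsymbol\tau},h_j\rangle^2=\mathcal O\big(\lambda^2\rho^{-1}J^{|S|}\big)\min\{2^{-|\mathbf a|},2^{-b}\}.\tag{11}$$
For the first bound, sum over $j$ first. By (3), (4) and Proposition 2, each $\boldsymbol\tau$ contributes $\mathcal O(\lambda^2\rho^{-1}2^{-|\mathbf a|})$. For the second bound, sum over one $\tau_i$ first. The same facts bound that sum by $\mathcal O(\lambda^2\rho^{-1}2^{-b})$. In both cases, the remaining indices take $\mathcal O(J^{|S|})$ values.

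Choose $h_j$ to maximize $\mathbb E\langle Z,h\rangle^4$ over $\mathcal A_{j,b}$. Then
$$\mathbb E\max_{h\in\mathcal A_{j,b}}\langle Z,h\rangle^2\le\big(2^{b+1}\,\mathbb E\langle Z,h_j\rangle^4\big)^{1/2}.$$
The minimum in (11) is at most $2^{-3|\mathbf a|/8-5b/8}$. Combining this with (10) yields
$$\mathbb E\sum_j\max_{h\in\mathcal A_{j,b}}\langle Z,h\rangle^2=\mathcal O(\gamma^2\lambda^2/\rho)\,2^{-(|\mathbf a|+b)/8}.$$
The square roots are summable over $b$, $\mathbf a$ and $S$. Hence (5) gives $\mathbb E\|\tilde g-g\|_{(s)}=\mathcal O(\gamma\rho^{-1/2}\lambda)\le\rho\lambda/3$ for small $c_0$.

If $k=q+1$, independence, (3) and (4) give $\mathbb E\|Z\|^2=\mathcal O(\gamma^2\lambda^22^{-3|\mathbf a|/4})$, so the same bound holds in the Euclidean norm.

By Markov's inequality, with probability at least $1/3$ the total weight is at most $W$ and the error is at most $\rho\lambda$. □

**Theorem 1** (Arbitrary Data)**.** *For fixed $q$ and every real $\mathcal X$, Algorithm 1 returns feasible factors of value at least $(1-\mathcal O(\rho))\lambda$ in $N^{\mathcal O(\rho^{-5/2})}$ operations, for all sufficiently small $\rho$. Consequently, an $\epsilon$-optimal solution of $\mathscr P_{\rm UTF}$ can be computed in $N^{{\rm poly}(1/\epsilon)}$ operations.*

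*Proof.* Let $\lambda_k$ be the largest value of any feasible completion of a tuple in the list just before mode $k$ is processed. Then $\lambda_{q+1}=\lambda$. Let $\lambda_0$ be the returned value. It suffices to show that $\lambda_k\ge\lambda/2$ implies $\lambda_{k-1}\ge\lambda_k-(q+2)\rho\lambda$.

Take a completion $v_1,\dots,v_k$ attaining $\lambda_k$. Apply Proposition 3 independently to $v_1,\dots,v_{k-1}$. The expected value is unchanged, so some outcome has value at least $\lambda_k$. Divide these staircases by $\sqrt{1+\rho}$. They now have norm at most one, and their contraction $g$ satisfies $\langle g,v_k\rangle\ge\lambda_k-q\rho\lambda$.

Take the sketches from Proposition 5, with $s$ a peak of $v_k$ if $k\le q$. Since $\langle\tilde g,v_k\rangle>0$, Step 3 produces a vector $w_k$ maximizing $\langle\tilde g,\cdot\rangle$ over the unit vectors of $\mathcal U_s$, or of $\mathbb R^K$ if $k=q+1$. Thus $\langle g,w_k\rangle\ge\langle g,v_k\rangle-2\rho\lambda>0$. Normalizing the staircases can only increase this value, which proves the claim.

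The cost follows from (6), since projection onto $\mathcal U_s$ is an isotonic regression and takes polynomial time. For the last statement, take $\rho$ to be a small multiple of $\epsilon^3$ and apply Proposition 1. □

### 3.2. Global Guarantee for Algorithm 2

The surrogate nearly dominates $f$ at true points, while its value at $L$ is nearly attained by a recorded point.

**Proposition 6.** *For every $L\in\mathcal K$, the polynomial (9) satisfies*

*(a) $G(u)\ge f(u)-(3^d+1)\delta\|T\|$ for every unit vector $u\ge0$;*

*(b) $L[G]\le(1+\delta)^q\max_{|z|<r}f(\hat u^z)$.*

*Proof.* (a) Fix $z$. If $e$ is not crowded, Proposition 4 and the weighted AM-GM inequality give
$$\frac{u_e}{\hat u^z_e}=\prod_B\Big(\frac{p_{e_B}}{\hat p^z_{e_B}}\Big)^{\omega^{z,e}_B}\le\sum_B\omega^{z,e}_B\frac{p_{e_B}}{\hat p^z_{e_B}} .$$
So the first sum in (8) covers $T_eu_e$.

If $e$ is crowded, choose a witness $A$ and a set $A'$ of $|A|+1$ positions tied to it. When $p(\Gamma(z,e_A))>\theta$, the second sum in (8) covers $T_eu_e$.

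To bound the remaining words, fix $A$, $A'$ and $y=e_A$, and put $t=|A|$. Contract $T$ with the basis vectors given by $y$ on $A$, with the restriction of $u$ to $\Gamma(z,y)$ on $A'$, and with $u$ elsewhere. As $T\ge0$, these words contribute at most $u_y\theta^{(t+1)/2}\|T\|$. Summing over $y$ gives at most
$$m^{t/2}\theta^{(t+1)/2}\|T\|\le\delta\|T\|,$$
because $1\le t\le q-1$. There are at most $3^d$ pairs $(A,A')$, so $G_z(u)\ge f(u)-3^d\delta\|T\|$. Finally, the $p_z$ of each length sum to one, and $f(u)\le\|T\|$.

(b) Telescoping along the ordering of a free set $B$ gives $L[p_zp_{e_B}]\le(1+\delta)^qL[p_z]\,\hat p^z_{e_B}$. The $L[p_z]$ of each length sum to one. Hence the first sums in (8) contribute at most $(1+\delta)^q\max_zf(\hat u^z)$ to $L[G]$. It remains to show that the second sums contribute at most $\delta L[f]$.

For a monomial $h$ of degree at most $d$, the formula $Q_h(z)=L[hp_z]/L[h]$ defines a probability law on $[m]^r$. The same formula gives the laws of its prefixes. By (7), the ratio of any two such laws is at most $\beta^{-2d}$. Their Kullback-Leibler divergence is therefore at most $2d\log(1/\beta)$.

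Fix $e$ and $A$. Given a prefix $z$, let $\pi,\pi',\pi''$ be the laws of the next letter for $h=u_e$, $h=1$ and $h=p_{e_A}$, respectively. Then $\pi'=\hat p^z$ and $\pi''=\hat p^{ze_A}$. If $i\in\Gamma(z,e_A)$, then $\log(\pi''_i/\pi'_i)>\delta/2$. So one of $|\log(\pi'_i/\pi_i)|$ and $|\log(\pi''_i/\pi_i)|$ exceeds $\delta/4$.

Now $D(\pi\|\pi')=\sum_i\pi_i\psi(\log(\pi_i'/\pi_i))$, where $\psi(x)=\exp(x)-1-x\ge0$. Also $\psi(x)\ge\delta^2/48$ for $|x|\ge\delta/4$. Hence
$$\pi\big(\Gamma(z,e_A)\big)\le48\delta^{-2}\big(D(\pi\|\pi')+D(\pi\|\pi'')\big).$$
Average over $z\sim Q_{u_e}$ and sum over the lengths $0,\dots,r-1$. The chain rule for divergence gives
$$\sum_{|z|<r}L\big[u_ep_z\,p(\Gamma(z,e_A))\big]\le192\,d\,\delta^{-2}\log(1/\beta)\,L[u_e].$$
Multiply by $T_e/(r\theta)$ and sum over $e$ and $A$. By the choice of $r$, the total is at most $\delta L[f]$. □

**Theorem 2** (Global Convergence)**.** *Algorithm 2 solves $\mathscr P_+$ within additive error $\mathcal O(\delta)\|T\|$ in*
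$$\kappa^{\mathcal O(1)}\exp\!\big(\mathcal O(\delta^{-4}m^{1-1/q}\log^2(m/\delta))\big)$$
*operations.*

*Proof.* Let $L^*$ be evaluation at an optimal point $u^*$. The stopping rule in Step 4 gives
$$\|L'-L^*\|^2\le\|Y-L^*\|^2+\frac{\delta^2}{2H^2}\le\|L-L^*\|^2-\frac{2\delta}{H^2}\big(G(u^*)-L[G]\big)+\frac{3\delta^2}{2H^2}.$$
Each round with $G(u^*)-L[G]>\delta$ thus decreases the squared distance by more than $\delta^2/(2H^2)$. The initial squared distance is at most $M$, so some round has $L[G]\ge G(u^*)-\delta$. By Proposition 6, that round records a point of value at least $f(u^*)-\mathcal O(\delta)\|T\|$.

For a $1$-smooth convex function on a set of squared diameter at most $M$, Frank-Wolfe reaches gap $\xi$ within $\mathcal O(M/\xi)$ steps [20, Theorem 2]. Each step is a linear program over $\mathcal K$. For any real objective, it takes a number of operations polynomial in the bit length of the constraint matrix [21]. Finally, $M$ and $H$ are $\exp(\mathcal O(r\log m))$. □

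### 3.3. Limits of Global Optimization

**Theorem 3** (Hardness)**.** *For $q=2$ and $\mathcal X\in\{0,1\}^{n\times n\times K}$, it is NP-hard to approximate $F^*$ within additive error $1/(16n^2)$. Hence, unless ${\rm P}={\rm NP}$, no algorithm achieves (1) with bit complexity polynomial in both $N$ and $1/\epsilon$.*

*Proof.* Take a graph on $\{2,\dots,n\}$ with edge set $E$ and clique number $\omega$. For a probability vector $p$, put $x_i=i(p_i-p_{i+1})$, with $p_{n+1}=0$. Then $\sum_ix_i=1$ and $\sum_i|x_i|\le2n$. Nonincreasing $p$ correspond bijectively to probability vectors $x$. With $C=10n^2$, define a symmetric integer matrix $A$ by
$$p^{\rm T}Ap=2\sum_{\{i,j\}\in E}x_ix_j+2Cx_1(x_2+\dots+x_n).$$
If $x_1\le0$, this is at most $4n^2$. If $x_1>0$ and $p$ is unimodal, then $p$ is nonincreasing.

By the Motzkin-Straus theorem [22], the maximum of $2\sum_Ex_ix_j$ over probability vectors is $\mu=1-1/\omega$. So the maximum of $p^{\rm T}Ap$ over unimodal probability vectors is
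$$V_\omega=\max_{0\le t\le1}\{\mu t^2+2Ct(1-t)\}=\frac{C^2}{2C-\mu}\ge5n^2 .$$
Different clique numbers give values at least $1/(4n^2)$ apart.

Let $a=\max_{i,j}|A_{ij}|$ and $R=16n^2a^2$. As slices of $\mathcal X$, take $R$ identity matrices and $A_{ij}+a$ copies of each matrix unit $e_ie_j^{\rm T}$. This tensor has polynomial size.

For unit vectors $v,w\in\mathscr U$, let $p,p'$ be their entrywise squares, and put $\zeta=(1-\langle v,w\rangle^2)^{1/2}$. Then $\|p-p'\|_1\le\|v-w\|\|v+w\|=2\zeta$. Therefore
$$\|\mathcal X(v,w,\cdot)\|^2=R(1-\zeta^2)+a+p^{\rm T}Ap'\le R+a+V_\omega+2a\zeta-R\zeta^2 .$$
The last two terms total at most $a^2/R=1/(16n^2)$, and a suitable $v=w$ attains $R+a+V_\omega$. The stated approximation of $F^*=\|\mathcal X\|_{\rm F}^2-\lambda^2$ thus determines $\omega$. The last claim follows from $F^*\le N$. □

Unimodality is also needed for a bound of the form (2). In Nesterov's reduction (see [23]), a graph gives one slice $e_ie_j^{\rm T}+e_je_i^{\rm T}$ per edge. Since $(v_iw_j+v_jw_i)^2\le(v_i^2+w_i^2)(v_j^2+w_j^2)$, with equality at $v=w$, the unconstrained optimum captures energy $2(1-1/\omega)$. An unconstrained scheme with running time $g(\epsilon)N^{\mathcal O(1)}$ would therefore make Clique fixed-parameter tractable.

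## 4. APPLICATION IN TENSOR FACTORIZATION FOR SOURCE LOCALIZATION

### 4.1. One Source and Nonnegative Measurements

Received energies are nonnegative, as are the normalized measurements in [1]. For such data, every possible source position can be examined at cost $N^{o(1)}$ per measurement type.

**Theorem 4** (Nonnegative Data)**.** *For fixed $q$ and every entrywise nonnegative $\mathcal X$, an $\epsilon$-optimal solution of $\mathscr P_{\rm UTF}$ can be computed within the operation count (2).*

*Proof.* Fix peaks $s_1,\dots,s_q$. Partition mode $k$ into $\{s_k\}$ and, on each side separately, the nonempty blocks $\{i:\ell_j\le|i-s_k|<\ell_{j+1}\}$. Let $\mathbf B_k$ have the normalized block indicators as columns.

For $u=(u^1,\dots,u^q)$, of total dimension $m\le q(2J+1)$, put
$$f(u)=\|\mathcal X(\mathbf B_1u^1,\dots,\mathbf B_qu^q,\cdot)\|^2 .$$
Expanding the square gives a nonnegative tensor $T$ of order $2q$. The vector $\sqrt q\,\mathbf B_ku^k$ is a unit vector of $\mathcal U_{s_k}$ exactly when $u^k\ge0$, its squared entries $p_I$ sum to $1/q$, and the ratios $p_I/|I|$ are unimodal with peak at the block $\{s_k\}$. These conditions are linear in $p$. After rescaling $T$, we thus have an instance of $\mathscr P_+$ with $\kappa$ polynomial in $m$ and $\log N$.

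We first bound the loss from the partition. Given $w\in\mathcal U_{s_k}$, replace its entries on each block by their maximum. The result dominates $w$ and lies in $\mathcal U_{s_k}$. Each level set grows by a factor of at most $1+\rho$, and so does the squared norm. Since $\mathcal X\ge0$, the optimal peaks therefore give
$$q^q\max f\ge(1+\rho)^{-q}\lambda^2 .$$

Next we bound $\|T\|$. In each mode, at most two blocks are cut short by the boundary, and their columns have $\|\cdot\|_{\mathscr U}\le1$. The same holds for the column of $\{s_k\}$. Every other block of index $j$ lies in $V_j$ and has length at least $\max\{1,\rho\ell_j-1\}\ge\rho\ell_j/2$. Proposition 2, applied on each side, gives $\|\mathbf B_ky\|_{\mathscr U}=\mathcal O(1/\rho)\|y\|$. By (3) and the Cauchy-Schwarz inequality,
$$\|T\|=\mathcal O(\rho^{-2q})\lambda^2 .$$

Run Algorithm 2 with $\delta=1/\lceil\rho^{-2q-1}\rceil$ for each of the $N/K$ choices of peaks. The best output, with $w_{q+1}$ the normalized contraction, has value at least $(1-\mathcal O(\rho))\lambda$. Take $\rho$ to be a small multiple of $\epsilon^3$ and apply Proposition 1.

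A table of cumulative sums of $\mathcal X$ takes $\mathcal O(N)$ operations. From it, each $T$ is formed in $\mathcal O(Km^{2q})$ operations. Only the best candidate is expanded to full length. Since $m=\mathcal O(\rho^{-1}\log N)$, Theorem 2 gives (2). □

For the planar problem of [1] with nonnegative data and fixed accuracy, the cost is $N\exp(\tilde{\mathcal O}(\sqrt{\log N}))$, for any number of measurement types.

### 4.2. Several Sources and Missing Measurements

Gradients have both signs, so Theorem 1 supplies the linear subproblem solver for a Frank-Wolfe method over mixtures of sources. Let $\mathcal B_R$ be the set of sums $\sum_i\alpha_iw_1^i\otimes\dots\otimes w_{q+1}^i$ with feasible factors, $\alpha_i\ge0$ and total amplitude $\sum_i\alpha_i\le R$. The number of terms is unrestricted.

**Corollary 1.** *Let $\Phi$ be convex with a $\Lambda$-Lipschitz gradient in the Frobenius norm, such as the squared error on any set of observed entries. With $t\ge1$ gradient evaluations and $tN^{{\rm poly}(1/\epsilon)}$ operations, one can find $\mathcal M\in\mathcal B_{(1+\epsilon)R}$ with at most $t$ terms such that*
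$$\Phi(\mathcal M)\le\min_{\mathcal B_R}\Phi+\mathcal O(\Lambda R^2/t).$$

*Proof.* Start from $\mathcal M_0=0$, and stop if a gradient vanishes. Apply Theorem 1 to $-\nabla\Phi(\mathcal M_i)$ to obtain a rank-one tensor whose value is within a factor $1+\epsilon$ of the optimum. Scaled to amplitude $(1+\epsilon)R$, it does at least as well on the linearized objective as every point of $\mathcal B_R$.

Move toward this tensor with step size $\eta_i=2/(i+2)$. By convexity and smoothness, $h_i=\Phi(\mathcal M_i)-\min_{\mathcal B_R}\Phi$ satisfies $h_{i+1}\le(1-\eta_i)h_i+8\eta_i^2\Lambda R^2$. Induction gives $h_t\le32\Lambda R^2/(t+2)$. □

## 5. CONCLUSIONS

This paper showed that rank-one factorization with a fixed number of unimodal modes and one free mode is NP-hard, yet has a polynomial-time approximation scheme for all real data. For nonnegative data, any fixed accuracy is attainable in almost linear time. These are complexity results: the dependence on $1/\epsilon$ is severe, and we do not claim that the algorithms are practical as written. For several sources, Corollary 1 optimizes under an amplitude budget. Global approximation at a prescribed rank greater than one is not settled here.
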